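# Which Repeated Items Link a Longitudinal Study? An Arithmetic Criterion for the Identifiability of Heterogeneous Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heterogeneous hidden Markov models (HMMs) let the items change over time while the transition matrix stays fixed. Liu and Culpepper (2025) identify these models by giving one item on two adjacent occasions. Many studies repeat items only at longer lags, and we ask which patterns of repetition identify the model. Let $r$ be the number of hidden states and $g$ the greatest common divisor of the lags between repetitions. Under rank conditions, in both unrestricted models of Liu and Culpepper, a design is strictly identifiable if and only if $g$ has no prime factor less than or equal to $r$. A seven-occasion cycle therefore identifies up to six states, whereas a six-occasion cycle already fails for two. The criterion extends to counterbalanced cohorts. It also extends to single-item studies with absorbing states, apart from a narrow range of pretest–posttest designs that we leave open. Among designs with a repeated item and at least three occasions, only the three-wave pretest–posttest design can fail to be generically identifiable. Under stationarity it has a continuum of solutions. Without stationarity it generically has exactly $r!$ complex solutions, and on an open set at least $2^{\lfloor r/2\rfloor}$ of them are valid HMMs.

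**Keywords:** anchor items; heterogeneous hidden Markov models; identifiability; label-switching; pretest–posttest designs

## 1. Introduction

A longitudinal study that changes its items must separate change in the respondents from change in the instrument. In a heterogeneous HMM, a fixed transition matrix $A$ describes the first kind of change, and time-specific emission matrices $P_1,\dots,P_T$ describe the second. The usual way to link occasions is to repeat an item, which makes two emission matrices equal.

Liu and Culpepper (2025) showed that one *adjacent* repetition, $P_t=P_{t+1}$, identifies the model under rank conditions. They treat stationary chains, and also chains with absorbing states when two booklets are given on the first occasion. Researchers often avoid adjacent repetitions, however, because respondents remember their answers. They alternate forms, cycle through them, or reuse the pretest as the posttest. The application of Liu and Culpepper itself cycles through six emission matrices each day, so no two adjacent ones are constrained to be equal.

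Other research does not settle these designs. The three-way array methods of Allman et al. (2009) and Bonhomme et al. (2016), which build on Kruskal (1977), recover an emission matrix up to a permutation of its columns. When emissions vary, that permutation may depend on time. Touron (2019) identified periodic HMMs up to one permutation per season. He noted that parametric restrictions may reduce the set of permutations, but did not determine it. Hu and Shum (2012) fix the labels through a normalization of the measurement model. Recent results for restricted HMMs assume several suitably structured items on every occasion (Ma et al., 2026; Wayman et al., 2025). We know of no earlier necessary and sufficient condition on the pattern of repetition.

This paper gives such a condition. A repetition at lag $g$ bears most directly on $A^g$, and stochastic roots need not be unique (Higham & Lin, 2011), so one might expect every $g>1$ to fail. In fact the answer depends on the prime factors of $g$.

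Section 2 presents the conditions for strict and generic identifiability. Section 3 analyzes the three-wave pretest–posttest design. Section 4 draws consequences for assessment design, and Section 5 lists open questions. The proofs are in the appendix.

## 2. Heterogeneous HMMs with repeated items

### 2.1. Overview

Fix $r\ge2$ and $T\ge3$, and write $[n]=\{1,\dots,n\}$. The hidden states $Z_1,\dots,Z_T\in[r]$ form a Markov chain with initial distribution $\pi$ and row-stochastic transition matrix $A$. Given the states, the responses $Y_t\in[q_t]$ are independent, and the distribution of $Y_t$ is column $Z_t$ of the $q_t\times r$ matrix $P_t$. We put $D=\operatorname{diag}(\pi)$ and write $\mathbf 1$ for a vector of ones.

**Definition 1 (Design).** A design is a word $w_1\cdots w_T$ listing the item given on each occasion. A pair $s<t$ with $w_s=w_t$ is a *repeated pair*, and it imposes $P_s=P_t$. The *period* of the design is

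$$g=\gcd\{t-s:(s,t)\text{ is a repeated pair}\},$$

with $g=0$ if no item is repeated. A *pretest–posttest design* is one whose only repeated pair is $(1,T)$.

We consider three models.

1. In the *stationary model*, $\pi^\top A=\pi^\top$.
2. In the *booklet model*, $\pi$ is unrestricted. A further conditionally independent response, with its own emission matrix $P_0$, is observed at time 1.
3. In the *free model*, $\pi$ is unrestricted and there is no further response.

The first two are the settings of Theorems 1 and 3 of Liu and Culpepper (2025). The third includes the case they leave open, which has a single item per occasion and a reducible chain.

### 2.2. Identifiability

#### 2.2.1. Strict identifiability

**Assumption 1.** A parameter value $\theta=(\pi,A,\{P_t\})$ is *regular* if

(a) $A$ has rank $r$;

(b) all entries of $\pi$ are positive;

(c) $P_1$ and $P_T$ have rank $r$, and every emission matrix has pairwise distinct columns.

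We assume that $q_1,q_T\ge r$ and that every item has at least two categories, so almost every parameter value is regular. The intermediate items may be binary.

**Definition 2.** Two parameter values are *equivalent* if they give the same distribution of the responses. A value is *identified* if every equivalent value of the same model and design, regular or not, arises from it by one permutation of the hidden states. A design is *strictly identifiable* if every regular value is identified. It is *generically identifiable* if almost every value is identified.

**Theorem 1 (Strict identifiability).** *In the stationary and booklet models, a design is strictly identifiable if and only if*

$$\gcd(g,r!)=1.\tag{1}$$

*In the free model, (1) is necessary. It is also sufficient, except possibly for pretest–posttest designs in which $T\le 3r/2$ and $T-1$ is a prime greater than $r$.*

The proof is in Appendix A.

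**Remark 1.** For $r\le8$, the undecided cases of the free model are $(r,T)=(4,6)$, $(6,8)$, and $(8,12)$.

**Remark 2.** Liu and Culpepper (2025) place rank conditions on the repeated item and one other item, and leave the rest unrestricted. Their theorems therefore cover some parameter values outside Assumption 1.

The next result describes all equivalent values, whether or not (1) holds.

**Corollary 1.** *Suppose that $\theta$ is regular and the design has a repeated pair other than $(1,T)$. Up to label-switching, the values equivalent to $\theta$ correspond one-to-one to the permutation matrices $C$ such that*

*(i) $A^{-t}CA^t$ is a permutation matrix for every integer $t$;*

*(ii) $(AC^{-1})^g=A^g$; and*

*(iii) $C\pi=\pi$, if the model is stationary.*

*The transition matrix belonging to $C$ is $AC^{-1}$.*

The proof is in Appendix B.

**Example 1.** Let $\pi=(.375,.25,.375)^\top$ and

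$$A=\begin{pmatrix}.7&.2&.1\\.3&.4&.3\\.1&.2&.7\end{pmatrix},\qquad A'=\begin{pmatrix}.1&.2&.7\\.3&.4&.3\\.7&.2&.1\end{pmatrix}.$$

Here $\pi$ and $A$ are the values in the simulation of Liu and Culpepper (2025), which uses an adjacent repetition. The matrix $A$ commutes with the exchange of states 1 and 3. Under the design of their application, which has $g=6$, no amount of data could distinguish the persistent chain $A$ from the oscillating chain $A'$. With seven occasions per day, every regular three-state value would be identified.

#### 2.2.2. Generic identifiability

**Theorem 2 (Generic identifiability).** *Suppose that some item is repeated. In the stationary and free models, the design is generically identifiable if and only if it is not the three-wave pretest–posttest design $121$. In the booklet model, it is always generically identifiable.*

The proof is in Appendix C.

### 2.3. Counterbalanced designs

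Suppose that several cohorts follow different designs in the stationary or free model. They share $A$ and the emission matrix of each item, and regularity is required in every cohort. Form a directed graph on the items, with an arc $f\to f'$ whenever $f'$ directly follows $f$ in some cohort. A walk may use arcs in either direction. Its *net length* is the number of forward steps minus the number of backward steps.

**Corollary 2.** *Suppose that the graph is connected and that every item is given, in some cohort, on an occasion other than the first and last. Let $g$ be the greatest common divisor of the net lengths of closed walks. The study is strictly identifiable if and only if (1) holds.*

The proof is in Appendix D.

## 3. The three-wave pretest–posttest design

The design $121$ has an ambiguity that is not a renaming of states. It reduces to one matrix equation.

**Proposition 1.** *Let $\theta$ be regular for the design $121$ in the stationary or free model. A value $\theta'$ is equivalent to $\theta$ if and only if, after label-switching, $A'$ is invertible, $P_2'=P_2$, $P_1'=P_1A^\top A'^{-\top}$, and*

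$$A'^{-\top}D'A'=A^{-\top}DA.\tag{2}$$

*Distinct solutions $(\pi',A')$ are not related by label-switching.*

**Theorem 3.** *Consider the design $121$.*

*(a) In the stationary model, every regular value with $P_1>0$ is equivalent to a continuum of values that are distinct up to label-switching.*

*(b) In the free model, for almost every $(\pi,A)$, Equation (2) has exactly $r!$ complex solutions with $A'\mathbf 1=\mathbf 1$ and $\mathbf 1^\top\pi'=1$.*

*(c) In the free model, there is a nonempty open set of parameter values for which at least $2^{\lfloor r/2\rfloor}$ solutions give valid HMMs.*

Both proofs are in Appendix E.

**Example 2.** Let state 1 denote mastery, and let $e$ contain the two success probabilities of a binary pretest that is reused as the posttest. For any middle item, the following values are equivalent:

$$\pi=\begin{pmatrix}.48\\.52\end{pmatrix},\quad A=\begin{pmatrix}.99&.01\\.24&.76\end{pmatrix},\quad e=\begin{pmatrix}.7\\.3\end{pmatrix};$$

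$$\pi'=\begin{pmatrix}.52\\.48\end{pmatrix},\quad A'=\begin{pmatrix}.792&.208\\.392&.608\end{pmatrix},\quad e'=\begin{pmatrix}.852\\.102\end{pmatrix}.$$

Both chains are persistent, and masters outperform nonmasters in both. Yet the forgetting rate is 1% in one and 20.8% in the other.

## 4. Practical considerations for assessment design

Table 1 applies the results to common designs.

**Table 1.** Identifiability in the stationary model.

| Design | $g$ | Strictly identifiable for | Generically identifiable |
|---|---|---|---|
| An adjacent repetition | 1 | all $r$ | yes |
| Lags 2 and 3, as in $12132$ | 1 | all $r$ | yes |
| Alternating forms, $T\ge4$ | 2 | no $r$ | yes |
| Six-occasion cycle | 6 | no $r$ | yes |
| Seven-occasion cycle | 7 | $r\le6$ | yes |
| Pretest–posttest, $T\ge4$ | $T-1$ | $r$ below the least prime factor of $T-1$ | yes |
| Pretest–posttest, $T=3$ | 2 | no $r$ | no |

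Two coprime lags give strict identifiability however long they are, so an item never needs to be repeated while it is fresh in memory. In counterbalanced studies, a cyclic Latin square on $T$ items has $g=T$. A balanced design in which every item directly follows every other (Williams, 1949) has closed walks of lengths 2 and 3, so it has $g=1$.

The failures in Corollary 1 are time-dependent renamings of the states. They disappear if the researcher can assume an ordering of the states on every item. They also cannot occur when all entries of $A$ are distinct, as they are in the transition matrix that Liu and Culpepper (2025) estimate in their application. Example 2 shows that an ordering does not repair the design $121$. A fourth occasion or a second booklet at the pretest restores generic identifiability.

## 5. Discussion

Under Assumption 1, strict identifiability in the stationary and booklet models depends on the design only through the prime factors of its period. Three questions remain open.

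First, we have not decided the exceptional cases of the free model in Theorem 1. The symmetry that settles them under stationarity is not available there. Second, Theorem 3 places the largest number of valid solutions attained on an open set between $2^{\lfloor r/2\rfloor}$ and $r!$, and we do not know its value for $r\ge3$. Third, diagnostic items often have equal columns in their emission matrices, so a criterion for restricted HMMs would have to combine the lags with the structure of the items.

## Appendix

### A. Proof of Theorem 1

We first attach a sequence of matrices to any two equivalent parameter values. Repetitions make this sequence periodic, and (1) then makes it constant. Pretest–posttest designs need a separate argument for periodicity.

#### A.1. Equivalent parameter values

Write $E_t=P_t^\top$. Label-switching by a permutation matrix $Q$ sends $(\pi,A,E_t)$ to $(Q\pi,QAQ^{-1},QE_t)$. Throughout, $\theta$ is regular and $\theta'$ is equivalent to it. The first lemma uses the standard simultaneous diagonalization argument (Bonhomme et al., 2016; Touron, 2019), with attention to the end points.

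**Lemma 1.** *The matrices $A'$ and $D'$ are invertible. There are invertible matrices $S_t$, $t\in\mathbb Z$, with $S_t\mathbf 1=\mathbf 1$ and*

$$A'S_{t+1}=S_tA,\tag{A1}$$

*that have the following properties.*

*(a) $E_t'=S_tE_t$ for $2\le t\le T$, and $S_2,\dots,S_{T-1}$ are permutation matrices.*

*(b) $E_1'^\top D'S_1=E_1^\top D$ and $\pi'^\top S_1=\pi^\top$.*

*(c) For a permutation matrix $Q$, we have $S_1=Q$ if and only if $E_1'=QE_1$.*

*(d) In the booklet model, $S_1$ is a permutation matrix and $E_0'=S_1E_0$.*

*Proof.* The joint table of $(Y_1,Y_T)$ is

$$E_1^\top DA^{T-1}E_T=E_1'^\top D'A'^{\,T-1}E_T'.$$

It has rank $r$, so every factor on the right has rank $r$, and $E_T'$ has the same row space as $E_T$. Thus $E_T'=S_TE_T$ for a unique invertible $S_T$, and taking row sums gives $S_T\mathbf 1=\mathbf 1$. Define $S_t=A'^{\,T-t}S_TA^{t-T}$, which satisfies (A1). Cancelling $A^{T-1}E_T$ in the table gives the first identity in (b). Multiplying it on the left by $\mathbf 1^\top$ gives the second.

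For $1<t<T$, let $\Lambda_y$ be the diagonal matrix formed from column $y$ of $E_t$. The table of $(Y_1,Y_T)$ on the event $Y_t=y$ is $E_1^\top DA^{t-1}\Lambda_yA^{T-t}E_T$. By (b) and (A1), its value under $\theta'$ is

$$E_1^\top DA^{t-1}\,S_t^{-1}\Lambda_y'S_t\,A^{T-t}E_T.$$

Hence $\Lambda_y'S_t=S_t\Lambda_y$ for every $y$. Applying both sides to $\mathbf 1$ gives $E_t'=S_tE_t$. Moreover, $(S_t)_{ij}\ne0$ forces row $i$ of $E_t'$ to equal row $j$ of $E_t$. The rows of $E_t$ are distinct, so each row of $S_t$ has one nonzero entry, which must be 1. Since $S_t$ is invertible, (a) follows. The same argument for the further response at time 1 proves (d).

If $S_1=Q$, then $D'=QDQ^\top$ by (b), and so $E_1'=QE_1$. Conversely, if $E_1'=QE_1$, then (b) gives $S_1=D'^{-1}QD$. This matrix has the zero pattern of $Q$ and unit row sums, so it equals $Q$. □

We use the following consequences.

- Relabeling $\theta'$ by $Q$ replaces every $S_t$ by $QS_t$.
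- If $(S_t)$ is constant, then $\theta'$ is a relabeling of $\theta$.
- If $S_s=S_t$, then the whole sequence has period $t-s$, because (A1) can be solved in both directions.

In addition, (A1) gives

$$S_{s+1}^{-1}S_{t+1}=A^{-1}(S_s^{-1}S_t)A.\tag{A2}$$

In particular, $C_t=S_t^{-1}S_{t+1}$ satisfies $C_{t+1}=A^{-1}C_tA$.

#### A.2. Periodic sequences of permutations

**Lemma 2.** *Let $g>0$. Suppose that $S_1$ is a permutation matrix or that there is a repeated pair other than $(1,T)$. Then every $S_t$ is a permutation matrix, and $S_{t+g}=S_t$ for all $t$.*

*Proof.* Let $(s,t)$ be a repeated pair. Suppose first that $S_s$ is a permutation matrix, as is automatic for $s>1$. Then $S_sE_t=E_s'=E_t'=S_tE_t$. If $t<T$, both $S_s$ and $S_t$ are permutation matrices and $E_t$ has distinct rows. If $t=T$, then $E_t$ has rank $r$. In either case $S_s=S_t$.

Suppose instead that $s=1$ and $t<T$. Then $E_1'=S_tE_1$, and Lemma 1(c) gives $S_1=S_t$.

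Under the hypothesis, some repeated pair therefore has $S_s=S_t$, with $S_s,\dots,S_{t-1}$ all permutation matrices. By periodicity, every term of the sequence is a permutation matrix. The first case now applies to every repeated pair. Thus every lag is a period, and so is $g$. □

The next lemma is the source of (1). Its norm computation is the classical one for binomial equations (Lang, 2002, Chapter VI, §9).

**Lemma 3.** *Let $(S_t)$ be a sequence of permutation matrices that satisfies (A1) and has period $g$. If $\gcd(g,r!)=1$, then the sequence is constant.*

*Proof.* Consider the equations

$$B'S_{t+1}=S_tB\quad(t\in[g]),\qquad B\mathbf 1=B'\mathbf 1=\mathbf 1.$$

They form a linear system in $(B,B')$ with rational coefficients, and $(A,A')$ is a solution. Rational solutions are dense among the real ones, so there is a solution in which $B$ and $B'$ are rational and invertible.

The linear map $X\mapsto B'^{-1}XB$ sends $S_t$ to $S_{t+1}$. Its $g$th power is the identity on the complex span of the $S_t$. If the sequence is not constant, the map therefore has an eigenvalue $\zeta\ne1$ with $\zeta^g=1$. Its eigenvalues are the quotients $\alpha/\beta$ of an eigenvalue of $B$ by an eigenvalue of $B'$. We obtain such eigenvalues with $\alpha\ne\beta$ and $\alpha^g=\beta^g$. Both have degree at most $r-1$ over $\mathbb Q$, because both characteristic polynomials have the root 1.

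Let $\mathbb K=\mathbb Q(\alpha^g)$ and $k=[\mathbb Q(\alpha):\mathbb K]$. Since $k\le r-1$, there are integers $i,j$ with $ik+jg=1$. The norm $N$ from $\mathbb Q(\alpha)$ to $\mathbb K$ satisfies $N(\alpha)^g=(\alpha^g)^k$. Hence $\gamma=N(\alpha)^i(\alpha^g)^j$ lies in $\mathbb K$ and satisfies $\gamma^g=\alpha^g$.

It follows that $\alpha/\gamma\in\mathbb Q(\alpha)$ and $\beta/\gamma\in\mathbb Q(\beta)$ are $g$th roots of unity. A field containing a $g$th root of unity other than 1 contains a primitive $p$th root for some prime $p\mid g$. Its degree is then at least $p-1\ge r$. Both roots of unity therefore equal 1, so $\alpha=\beta$, a contradiction. □

Condition (1) implies $g>0$. Lemmas 2 and 3 thus prove sufficiency in the booklet model. In the other two models, they prove it for every design that is not a pretest–posttest design.

#### A.3. Pretest–posttest designs

We need two results on the symmetric group $\operatorname{Sym}(r)$. Both rely on the classification of finite simple groups. A subset of a group is *independent* if none of its elements lies in the subgroup generated by the others.

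**Lemma 4 (Whiston, 2000).** *An independent subset of $\operatorname{Sym}(r)$ has at most $r-1$ elements. If it has $r-1$ elements, then it generates $\operatorname{Sym}(r)$.*

**Lemma 5 (Cameron et al., 1989).** *A strictly increasing chain of subgroups of $\operatorname{Sym}(r)$ has at most $\lceil 3r/2\rceil-b(r)-1$ inclusions, where $b(r)$ counts the ones in the binary expansion of $r$.*

For $r\ge2$, the bound in Lemma 5 is at most $3r/2-2$.

Now consider a pretest–posttest design satisfying (1). Then $g=T-1$ is odd and $g\ge r+1$. By Lemmas 2 and 3, it suffices to show that $S_1$ is a permutation matrix. Relabel so that $S_2=I$. Substituting $E_1'=E_T'=S_TE_1$ in Lemma 1(b) gives

$$S_T^\top D'S_1=D.\tag{A3}$$

By (A1), $\det S_t=\varepsilon^{t-2}$ with $\varepsilon=\det S_3=\pm1$. Taking determinants in (A3) gives $\varepsilon^{g-2}>0$, so $\varepsilon=1$. Thus $S_2,\dots,S_g$ are even permutations.

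*The stationary model.* Stationarity and (A1) give $\pi'^\top S_{t+1}=\pi'^\top S_tA$. Starting from Lemma 1(b), we obtain $\pi'^\top S_t=\pi^\top$ for all $t\ge1$. Hence $D'=D$, and $S_2,\dots,S_g$ commute with $D$.

The map $X\mapsto X^\dagger=D^{-1}X^{-\top}D$ is an automorphism of the group of invertible matrices. It fixes $S_2,\dots,S_g$, and (A3) says that $S_{g+1}^\dagger=S_1$. By (A2), the automorphism $\psi(X)=(A^{-1}XA)^\dagger$ satisfies

$$\psi(S_s^{-1}S_t)=S_{s^+}^{-1}S_{t^+}\qquad(s,t\in[g]),$$

where $t^+=t+1$ for $t<g$ and $g^+=1$.

Let $\Gamma$ be the group generated by all $S_s^{-1}S_t$ with $s,t\in[g]$. Let $\Gamma_j$ be the subgroup generated by those with $s,t\ne j$. Then $\psi(\Gamma)=\Gamma$ and $\psi(\Gamma_j)=\Gamma_{j^+}$.

The list $S_3,\dots,S_g$ consists of $g-2\ge r-1$ even permutations. By Lemma 4, some $S_j$ in the list lies in the group generated by the other entries. Since $S_2=I$, this gives $\Gamma_j=\Gamma$. Applying a power of $\psi$ gives $\Gamma_1=\Gamma$. Therefore $S_1\in\langle S_3,\dots,S_g\rangle$, so $S_1$ is a permutation matrix.

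*The free model.* If $T\le3r/2$, then $g$ is prime, because all its prime factors exceed $r$. This is the excluded case, so let $T>3r/2$.

Put $H_k=\langle C_2,\dots,C_{k+1}\rangle$ for $0\le k\le g-2$, with $H_0$ trivial. These groups consist of even permutations. The chain

$$H_0\subseteq H_1\subseteq\dots\subseteq H_{g-2}\subsetneq\operatorname{Sym}(r)$$

has $g-1>3r/2-2$ inclusions. Lemma 5 gives $H_k=H_{k+1}$ for some $k\le g-3$. Then $A^{-1}H_kA\subseteq H_{k+1}=H_k$, with equality because $H_k$ is finite. This group contains $C_2$, so it contains $C_1=AC_2A^{-1}$. Hence $S_1=C_1^{-1}$ is a permutation matrix.

#### A.4. Necessity

Suppose that a prime $p\le r$ divides $g$. This includes the case $g=0$. Let $C$ be the matrix of a $p$-cycle, and take a regular value with

$$\pi=\mathbf 1/r,\qquad A=\tfrac12I+\tfrac1{2r}\mathbf 1\mathbf 1^\top.$$

Rename the hidden states at time $t$ by $C^{t-1}$. This does not change the distribution of the responses. The new emission matrices $C^{t-1}E_t$ respect the design, since $p$ divides every lag. The new transition matrix is $C^{t-1}AC^{-t}=AC^{-1}$ at every step, and $\pi$ is stationary for it. It differs from $A$, whereas every relabeling of $A$ equals $A$. The value is therefore not identified in any of the three models. □

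### B. Proof of Corollary 1

By Lemma 2, every $S_t$ is a permutation matrix and the sequence has period $g$. Each class of equivalent values under label-switching has exactly one member with $S_1=I$. For this member put $C=S_2$. Then $\pi'=\pi$, $A'=AC^{-1}$, and $S_t=A'^{\,1-t}A^{t-1}$, so $C$ determines $\theta'$.

We have $C_t=A^{1-t}CA^{t-1}$, so (i) says that every $S_t$ is a permutation matrix. Condition (ii) says that $S_{g+1}=S_1$. In the stationary model, (iii) says that $\pi$ is stationary for $A'$. The three conditions are thus necessary. Conversely, if they hold, renaming the states at time $t$ by $S_t$ produces an equivalent value of the same model and design. □

### C. Proof of Theorem 2

Theorem 3 shows that $121$ is not generically identifiable in the stationary and free models.

For the positive claims, let $\theta$ be regular with all entries of $A$ distinct. Suppose that $S_t,S_{t+1},S_{t+2}$ are permutation matrices. Then $C_tA=AC_{t+1}$ equates a row permutation of $A$ with a column permutation. Distinctness of the entries forces $C_t=I$, so the sequence is constant. By Lemmas 1 and 2, this covers the booklet model, all designs with $T\ge5$, and all designs with a repeated pair other than $(1,T)$.

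Only the design $1231$ remains. Relabel so that $S_2=I$, and put $C=S_3$. In the stationary model, $C\pi=\pi$ as in Appendix A.3. The stationary distribution is a rational function of $A$ that takes the value $\pi$ at $\mathbf 1\pi^\top$. Its entries are therefore distinct for almost every $A$, and then $C=I$.

In the free model,

$$S_1=AC^{-1}A^{-1},\qquad S_4=CA^{-1}CA,\qquad \pi'^\top=\pi^\top S_1^{-1}.$$

Equation (A3), whose derivation did not use (1), becomes a rational equation in $(\pi,A)$ for each fixed $C$. Evaluate it at the uniform $\pi$ and a permutation matrix $A$ with $ACA^{-1}=C^{-1}$. There $S_1=C$, $S_4=I$, and $D'=D$, so the equation reads $C=I$. For each of the finitely many $C\ne I$, it therefore holds only on a null set. □

### D. Proof of Corollary 2

By Lemma 1(a), each item $f$ has $E_f'=Q_fE_f$ for a unique permutation matrix $Q_f$. Within each cohort, Lemma 1(a) and (c) then give $S_t=Q_{w_t}$ on every occasion, including the first and last. Put $\tau(X)=A'^{-1}XA$. Then $Q_{f'}=\tau(Q_f)$ on every arc $f\to f'$.

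Fix an item $f_0$. A walk of net length $n$ from $f_0$ to $f$ gives $Q_f=\tau^n(Q_{f_0})$. By connectedness, the net lengths of closed walks at $f_0$ form the group $g\mathbb Z$.

If (1) holds, take such a walk of net length $g>0$. Its initial segments attain every net length from 0 to $g$. Thus $\tau^n(Q_{f_0})$ is a sequence of permutation matrices with period $g$. By Lemma 3 all $Q_f$ are equal, and $\theta'$ is a relabeling of $\theta$.

If a prime $p\le r$ divides $g$, the net length $n(f)$ of a walk from $f_0$ to $f$ is well defined modulo $p$. Use the construction of Appendix A.4, renaming the states by $C^{n(f)}$ whenever item $f$ is given. □

### E. Proofs of Proposition 1 and Theorem 3

#### E.1. Proposition 1 and part (a)

Put $M=A^{-\top}DA$. Given an equivalent $\theta'$, relabel so that $S_2=I$. Then $E_2'=E_2$, $S_1=A'A^{-1}$, and $S_3=A'^{-1}A$. Hence $E_1'=E_3'=A'^{-1}AE_1$, and (A3) becomes (2).

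Conversely, the table of $(Y_1,Y_3)$ on the event $Y_2=y$ equals $(AE_1)^\top M\Lambda_y(AE_1)$. It depends only on $AE_1$, $M$, and $E_2$, so the stated conditions imply equivalence. No nontrivial relabeling fixes $E_2$, so distinct solutions are not related by label-switching. This proves Proposition 1.

Under stationarity, $\mathbf 1^\top M=\pi^\top A=\pi^\top$. Therefore $A_s=sA+(1-s)\mathbf 1\pi^\top$ satisfies $A_s^\top M=DA_s$. For $s<1$ close to 1, the matrix $A_s$ is stochastic and invertible, has stationary distribution $\pi$, and gives $A_s^{-1}AE_1>0$. This proves (a).

#### E.2. Part (b)

We work over $\mathbb C$ and put $m=r-1$. Let $\mathcal M=\{M:\mathbf 1^\top M\mathbf 1=1\}$. Let $\mathcal X$ be the set of pairs $(d,A)$ in which $A$ and $D=\operatorname{diag}(d)$ are invertible, $A\mathbf 1=\mathbf 1$, and $\mathbf 1^\top d=1$. Both sets are irreducible of dimension $r^2-1$. Define

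$$\Phi:\mathcal X\to\mathcal M,\qquad \Phi(d,A)=A^{-\top}DA.$$

We show that every $M$ outside a proper subvariety has exactly $r!$ preimages. The inverse image of that subvariety is then a proper subvariety of $\mathcal X$. Its real points form a null set, which gives (b).

We use two standard results.

**Lemma 6 (Bézout; see Shafarevich, 2013, Chapter 4).** *Suppose that $r$ equations on $(\mathbb P^1)^r$, each homogeneous of degree one in every factor, have finitely many common zeros. Then they have exactly $r!$ zeros, counted with multiplicity.*

**Lemma 7 (Kalman, 1963).** *Let $K$ and $\bar K$ be $m\times m$ matrices with $b^\top(K+\lambda I)^{-1}a=\bar b^\top(\bar K+\lambda I)^{-1}\bar a$. Suppose that this rational function has a denominator of degree $m$ in lowest terms. Then $a,Ka,\dots,K^{m-1}a$ is a basis, and some invertible $L$ satisfies $LK=\bar KL$, $La=\bar a$, and $b^\top=\bar b^\top L$.*

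Call a polynomial $f$ of degree at most $n$ *$n$-palindromic* if $f(\lambda)=\lambda^nf(1/\lambda)$. This imposes $\lceil n/2\rceil$ linear conditions on its coefficients. For $M\in\mathcal M$, put

$$M_0=M-M\mathbf 1\mathbf 1^\top M,\qquad F(\lambda)=\det(M+\lambda D),\qquad F_0(\lambda)=\det(M_0+\lambda D).$$

Since $M_0\mathbf 1=0$, the polynomial $F_0$ is divisible by $\lambda$. Consider the following $r$ equations in $d$:

$$F\text{ is }r\text{-palindromic},\qquad F_0/\lambda\text{ is }(r-1)\text{-palindromic}.\tag{A4}$$

We count their solutions and then match them with the preimages of $M$.

*Step 1: Counting with multiplicity.* This step follows the pattern of Friedland's (1977) count for the multiplicative inverse eigenvalue problem. Restrict to those $M$ for which all principal minors of $M$, and all proper principal minors of $M_0$, are nonzero. This Zariski-open set contains $I/r$.

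Write $d_i=x_i/y_i$ and clear denominators. The coefficient of $\lambda^k$ in $F$ becomes

$$\sum_{|J|=k}\det M_{J^c,J^c}\prod_{i\in J}x_i\prod_{i\notin J}y_i,$$

and likewise for $F_0$. Thus (A4) has the form required in Lemma 6.

Suppose that a solution has exactly $s$ vanishing $y_i$ and $t$ vanishing $x_i$. The lowest and highest nonzero terms of $F$ then have degrees $s$ and $r-t$, so palindromicity forces $s=t$. If $s\ge1$, the same two degrees are extreme in $F_0$. The second condition in (A4) then forces $(s-1)+(r-t-1)=r-1$, that is, $s=t+1$. Hence $s=t=0$.

The solution set is a projective variety contained in the affine variety $(\mathbb C^*)^r$, so it is finite. By Lemma 6 it has $r!$ points, counted with multiplicity.

*Step 2: A normal form.* The rows and columns of $M_0$ sum to zero, so $\operatorname{adj}M_0=\kappa\mathbf 1\mathbf 1^\top$ for a scalar $\kappa$. The matrix determinant lemma gives $\kappa=\det M$. The equations in (A4) that compare extreme coefficients are therefore

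$$\det M=\det D,\qquad (\det M)\,\mathbf 1^\top d=\det D.$$

We may replace the first of them by $\mathbf 1^\top d=1$.

Fix $d\in(\mathbb C^*)^r$ with $\mathbf 1^\top d=1$. Choose $R$ with first column $\mathbf 1$ and $R^\top DR=I$. The formula

$$R^\top MR=\begin{pmatrix}1&b^\top\\a&K+ab^\top\end{pmatrix}$$

defines coordinates $(K,a,b)$ on $\mathcal M$, in which $R^\top M_0R=\operatorname{diag}(0,K)$. Put

$$\chi(\lambda)=\det(K+\lambda I),\qquad \nu(\lambda)=b^\top\operatorname{adj}(K+\lambda I)\,a.$$

Then $F_0=(\det D)\lambda\chi$ and $F=(\det D)\{(1+\lambda)\chi+\lambda\nu\}$. After an invertible linear recombination, the remaining $m$ equations of (A4) say that

$$\chi\text{ is }m\text{-palindromic},\qquad \nu\text{ is }(m-1)\text{-palindromic}.\tag{A5}$$

The pairs with $\chi$ monic of degree $m$ and $\deg\nu<m$ form an affine space of dimension $2m$. Conditions (A5) define a subspace of dimension $m$. This subspace contains the coprime pair $(\lambda^m+1,\lambda^{m-1}+1)$, so its pairs that are not coprime form a set of dimension at most $m-1$.

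*Step 3: For generic $M$, every solution has $\chi$ and $\nu$ coprime.* We claim that each fiber of $(K,a,b)\mapsto(\chi,\nu)$ has dimension at most $m^2$. Split the fiber according to the dimension $k$ of $W=\operatorname{span}(a,Ka,\dots)$.

- The vectors $a,\dots,K^{k-1}a$ contribute at most $km$ dimensions.
- These vectors determine $K$ on $W$ up to finitely many choices, because the characteristic polynomial of the restriction divides that of $K$.
- Extending $K$ to $\mathbb C^m$ contributes $m(m-k)-(m-k)$ dimensions, because the characteristic polynomial on $\mathbb C^m/W$ is prescribed.
- The expansion of $\nu/\chi$ at infinity determines all $b^\top K^ja$, which leaves at most $m-k$ dimensions for $b$.

The total is at most $m^2$, as claimed.

Letting $d$ vary adds $m$ dimensions. The pairs $(M,d)$ that solve (A4) with $\chi,\nu$ not coprime thus have dimension at most $m^2+(m-1)+m=r^2-2$. They project into a proper subvariety of $\mathcal M$.

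*Step 4: For generic $M$, every solution is simple.* Where $\chi$ and $\nu$ are coprime, $a,\dots,K^{m-1}a$ is a basis. Then $K$ is similar to a companion matrix, so $K\mapsto\chi$ has surjective differential. Also, $b\mapsto\nu$ is a linear bijection. The $m$ equations (A5) therefore have independent differentials with respect to $M$.

The other equation, $\mathbf 1^\top d=1$, involves only $d$. Hence all $r$ equations have independent differentials in $(M,d)$, and the coprime solutions form a smooth variety of dimension $r^2-1$. Apply generic smoothness (the algebraic form of Sard's theorem) to its projection on $\mathcal M$. For generic $M$, the Jacobian in $d$ is then nonsingular at every solution. So (A4) has exactly $r!$ distinct solutions.

*Step 5: Recovering $A$.* A matrix with $A\mathbf 1=\mathbf 1$ can be written as

$$R^{-1}AR=\begin{pmatrix}1&h^\top\\0&-L^\top\end{pmatrix}.$$

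Block multiplication shows that $A^\top M=DA$ is equivalent to $h=b$ together with

$$LK=L^\top,\qquad La=b.\tag{A6}$$

If an invertible $L$ satisfies (A6), then

$$\chi=\frac{\det(L^\top+\lambda L)}{\det L},\qquad \nu=\frac{b^\top\operatorname{adj}(L^\top+\lambda L)\,b}{\det L}.$$

Transposition shows that (A5) holds. Thus $d$ solves (A4) whenever $\Phi(d,A)=M$.

Conversely, suppose that (A5) holds with $\chi$ and $\nu$ coprime. Then $\det K=1$, and $f=\nu/\chi$ satisfies $f(\lambda)=\lambda^{-1}f(1/\lambda)$. Transposing the right side gives

$$b^\top(K+\lambda I)^{-1}a=a^\top K^{-\top}(K^{-\top}+\lambda I)^{-1}b.$$

Lemma 7 supplies an invertible $L$ with

$$LK=K^{-\top}L,\qquad La=b,\tag{A7}$$

and with $L^\top K^{-1}a=b$. The system (A7) has at most one solution, because it prescribes $L$ on the basis $a,\dots,K^{m-1}a$. The matrix $L_1=(LK)^\top=L^\top K^{-1}$ also solves it, since $L_1K=L^\top=K^{-\top}L_1$ and $L_1a=b$. Hence $L_1=L$, which is (A6).

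Finally, (A6) implies (A7), so $L$ is the only solution of (A6). Each of the $r!$ vectors $d$ therefore gives exactly one preimage of $M$. This proves (b).

#### E.3. Part (c)

Start with two states. Put $u=(z,1-z)^\top$, $d=(x,1-x)^\top$, and $v=(y,1-y)^\top$, where $x\notin\{0,1,y,z\}$. The equations $u^\top A=d^\top$ and $d^\top A=v^\top$ determine $A$, and $(x,y,z)$ are local coordinates on $\mathcal X$. The vector $c=(1,-1)^\top$ is an eigenvector of $A^\top$, and $D=dd^\top+x(1-x)cc^\top$. Hence

$$\Phi(d,A)=uv^\top+x(1-x)cc^\top.$$

For small $\eta>0$, the points $x=\frac12\pm\eta$ have the same image, and the differential of $\Phi$ is nonsingular at both.

Take $z=0$ and $\frac12<y<\frac34$. At $x=\frac12$, the matrix $A$ is positive, with first column $(2y-\frac12,\frac12)^\top$. The matrix $D^{-1}M$ has determinant 1 and trace $3-2y$. Its spectrum is closed under inversion and omits 1, and different values of $y$ give disjoint spectra.

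For general $r$, take the direct sum of $k=\lfloor r/2\rfloor$ such blocks with distinct values of $y$. Add a one-state block if $r$ is odd, and give all blocks equal initial probability. Choosing a sign of $\eta$ in each two-state block gives $2^k$ real points of $\mathcal X$ with a common image $M_\eta$.

Differentiating $A^\top M=DA$ at one of these points gives, for distinct blocks $i$ and $j$,

$$A_i^\top\dot M_{ij}=D_i\dot A_{ij}-\dot A_{ji}^\top M_j.\tag{A8}$$

If $\dot M_{ij}$ and $\dot M_{ji}$ vanish, then $\dot A_{ij}=(D_i^{-1}M_i^\top)\dot A_{ij}(D_j^{-1}M_j)$. At $\eta=0$, no eigenvalue of the left factor is the reciprocal of an eigenvalue of the right factor, so $\dot A_{ij}=0$. Thus (A8) is a linear bijection between the off-diagonal blocks of $\dot A$ and those of $\dot M$, at $\eta=0$ and for all small $\eta$.

For small $\eta>0$, a tangent vector in the kernel of the differential of $\Phi$ is consequently block diagonal. It preserves the initial probability $\mathbf 1^\top M_i\mathbf 1$ of each block, so it vanishes by the two-state case. The differential is therefore nonsingular at all $2^k$ points.

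Choose a real tangent vector $\dot M$ whose off-diagonal blocks correspond under (A8), at $\eta=0$, to blocks $\dot A_{ij}$ consisting of ones. Fix a small $\eta>0$. By continuity, the preimage of $\dot M$ has positive off-diagonal blocks at each of the $2^k$ points. For small $s>0$, the inverse function theorem then gives $2^k$ distinct preimages of $M_\eta+s\dot M$ with all entries of $d$ and $A$ positive. The differential remains nonsingular at them. So every $(\pi,A)$ near one of them gives at least $2^k$ positive solutions of (2).

Finally, choose $E_1$ of rank $r$ with all rows close to one positive probability vector, and choose a positive $E_2$ with distinct rows. Since $A'^{-1}A\mathbf 1=\mathbf 1$, the matrix $E_1'=A'^{-1}AE_1$ is positive with unit row sums for each of the $2^k$ solutions. All these conditions are open, which proves (c). □
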